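\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LT}{\mathcal{L}_{2,\mathcal{T}}}
\newcommand{\CT}{\widehat{\mathcal{C}}_{\mathcal{T}}}
\newcommand{\UT}{\mathcal{U}_{\mathcal{T},\delta}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\widehat}

\title{A short proof of density for functions on branching lines with spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns finite families of square integrable functions on the real line that coincide on prescribed sets. Dokuchaev proved that such a family can be approximated, with all coincidences preserved, by one whose members all have spectrum gaps. We give a proof of a few lines, in which the high frequencies are shared out among the members. It also provides arbitrarily long gaps. In addition, for connected families with gaps at given locations, we prove the accompanying uniqueness results for extrapolation and sampling without complex analysis; for sampling, one member must be band-limited and oversampled.
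\end{abstract}

\section{Introduction}

We consider functions on branching lines in the deterministic model of Dokuchaev \cite{D17}. Such a function is a family $x_1,\dots,x_m\in L_2(\R)$ in which certain pairs coincide on sets containing half-lines.

For a single function, the uses of a spectrum gap are well known. If the Fourier transform vanishes on a given interval, then the past of the function determines its future; predictors are constructed in \cite{D08,D22}. An oversampled band-limited function is determined by its past samples \cite{F92,V87}. Moreover, a filter creates a gap at an arbitrarily small cost in $L_2(\R)$. On a branching line, however, filtering each branch may destroy the coincidences. The main theorem of \cite{D17}, Theorem 1 there, says that families with gaps are dense nevertheless.

The earlier proofs known to us are those in \cite{D17}, in its discrete time precursor \cite[Theorem 2]{D16}, and in its extension \cite[Lemma 2]{D19}. They follow one scheme. A reference branch is modified by means of its differences from the other branches, and these are then rebuilt from it. The coincidences are checked, the gaps are computed for the reference branch and for the others, and finally the gaps are shrunk to make the error small.

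We first fix a frequency beyond which all the spectra are small. We then deal the remaining frequency bands to the branches in turn, and subtract from every branch the single function that copies, on each band, the spectrum of its owner. The coincidences, the gaps and the error bound are all read off from this definition. There is no reference branch, no rebuilding, and no shrinking of gaps. Since the error bound does not depend on the bands, the gaps can be arbitrarily long (Theorem~\ref{ThDense}).

The idea of using disjoint gaps while keeping the differences between branches is Dokuchaev's. When expanded, his construction also subtracts a common function, and an identity of this kind occurs midway through the proof in \cite{D16}. Our contribution is to start from the common function and to place its spectrum in the tail. Thus the proof of density has fewer steps, while its tools, already elementary in \cite{D17}, are the same.

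For the uniqueness results (Theorem~\ref{ThU} and Corollary~\ref{corrS}), the tools are simpler. The proofs in \cite{D17,D19} quote the logarithmic integrability theorem for the Hardy space $H^2$ and the one-sided sampling theorem. We replace both by one application of the Weierstrass approximation theorem. This argument is a dual form of the approximation by polynomials in $1/\omega$ used for prediction in \cite{D22}.

\section{Definitions}

Functions are complex valued, and equalities between elements of $L_2(\R)$ are understood almost everywhere. The Fourier transform
\[
X(\omega)=(\F x)(\omega)=\int_{\R}e^{-i\omega t}x(t)\,dt
\]
is extended to $L_2(\R)$ as usual and is denoted by the corresponding capital letter. For $H\in L_2(\R)$ and $h=\F^{-1}H$, Plancherel's theorem and the inversion formula give
\begin{equation}\label{basic}
\|h\|_{L_2(\R)}=\frac{1}{\sqrt{2\pi}}\|H\|_{L_2(\R)},\qquad
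\|h\|_{C(\R)}\le\frac{1}{2\pi}\|H\|_{L_1(\R)}.
\end{equation}
In the second relation, it is assumed that $H\in L_1(\R)$ as well. Then $h$ is identified with its continuous version, and $\|h\|_{C(\R)}=\sup_t|h(t)|$.

The following notions come from \cite{D17}. Fix an integer $m\ge1$, and write $\I$ for the collection of measurable subsets of $\R$ that contain a half-line. A \emph{structure set} is a set $\TT$ of triples $(d,k,I)$ with $d,k\in\{1,\dots,m\}$, $d\ne k$, and $I\in\I$.

\begin{definition}\label{def1}
A branching process with structure set $\TT$ is a family $\{x_d\}_{d=1}^m\in[L_2(\R)]^m$ such that $x_d=x_k$ on $I$ whenever $(d,k,I)\in\TT$. These processes form the class $\LT$. Those for which every $x_d$ is continuous and every $X_d$ lies in $L_1(\R)$ form the class $\CT$.
\end{definition}

\begin{remark}
The wording in \cite{D17} also requires the converse: $\TT$ lists every coincidence of two branches on a set from $\I$. Everything below holds with or without this requirement. In both versions, whether a family in $[L_2(\R)]^m$ belongs to $\LT$ depends only on the differences $x_d-x_k$.
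\end{remark}

\begin{definition}
For $\delta>0$, the class $\UT$ consists of the processes in $\LT$ for which each $X_d$ vanishes on some open interval $J_d$ of length $2\delta$.
\end{definition}

\begin{definition}
Join $d$ and $k$ by an undirected edge if $(d,k,I)\in\TT$ for some $I$. We call $\TT$ connected if the resulting graph on $\{1,\dots,m\}$ is connected.
\end{definition}

\section{The main results}

\begin{theorem}\label{ThDense}
Let $\TT$ be any structure set, and let $\e>0$.
\begin{enumerate}
\item For every $\{x_d\}_{d=1}^m\in\LT$, there is $\{\w x_d\}_{d=1}^m\in\bigcap_{\delta>0}\UT$ with
\begin{equation}\label{est1}
\max_d\|x_d-\w x_d\|_{L_2(\R)}\le\e.
\end{equation}
\item For every $\{x_d\}_{d=1}^m\in\CT$, there is $\{\w x_d\}_{d=1}^m\in\CT\cap\bigcap_{\delta>0}\UT$ with
\begin{equation}\label{est2}
\max_d\left(\|x_d-\w x_d\|_{L_2(\R)}+\|x_d-\w x_d\|_{C(\R)}\right)\le\e.
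\end{equation}
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{D17}, which has $\bigcup_{\delta>0}$ in place of $\bigcap_{\delta>0}$. The next statement is \cite[Theorem 2]{D17}, with the role of the gaps made explicit.

\begin{theorem}\label{ThU}
Fix a connected structure set $\TT$, nonempty open intervals $J_1,\dots,J_m$, an index $k$, and a set $I\in\I$. Among the processes in $\LT$ with $X_d=0$ on $J_d$ for all $d$, each is determined by $x_k|_I$.
\end{theorem}

The intervals must be given in advance. This is tacit in \cite{D17} and explicit in \cite[Lemma 1]{D19}. Their length alone is not enough, as the following example shows.

\begin{example}
Let $m=2$, $x_1=0$, and $x_2=\Ind_{(0,1)}$, and let $\TT$ list all coincidences of this pair, in both orders. Apply Theorem~\ref{ThDense}(i) with $\e<1/2$. Then $(\w x_1,\w x_2)$ and $(\w x_2,\w x_1)$ are different elements of every $\UT$, although their first components agree on $(-\infty,0)$.
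\end{example}

\begin{corollary}\label{corrS}
Let $\TT$ be connected. Given $\Omega>0$ and nonempty open intervals $J_2,\dots,J_m$, let $\mathcal B$ be the class of processes in $\LT$ with $X_1=0$ outside $[-\Omega,\Omega]$ and $X_d=0$ on $J_d$ for $d\ge2$.
\begin{enumerate}
\item If $0<\tau<\pi/\Omega$ and $s\in\ZZ$, then a process is determined within $\mathcal B$ by the samples $x_1(\tau j)$, $j\in\ZZ$, $j\le s$.
\item For every process in $\LT$ and every $\e>0$, one can choose $\Omega,J_2,\dots,J_m$ and $\{\w x_d\}_{d=1}^m\in\mathcal B$ so that \eqref{est1} holds. For a process in $\CT$, one can achieve \eqref{est2} with $\{\w x_d\}_{d=1}^m\in\mathcal B\cap\CT$.
\end{enumerate}
\end{corollary}

Part (i) is \cite[Corollary 1]{D17}, stated with the hypotheses used in its proof. Part (ii) is in the spirit of \cite[Example 2]{D17} and \cite[Theorem 2]{D19}.

\section{Proofs}

\emph{Proof of Theorem~\ref{ThDense}.}
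The function $M=\max_d|X_d|$ is in $L_2(\R)$, and in case (ii) also in $L_1(\R)$. Fix $N>0$ such that $M\Ind_{\{|\omega|>N\}}$ has norm at most $\e$ in $L_2(\R)$, and in case (ii) also in $L_1(\R)$. Set $H=0$ on $[-N,N]$ and, for $n=0,1,2,\dots$,
\[
H(\omega)=X_d(\omega)\quad\text{if}\quad 2^nN<|\omega|\le2^{n+1}N,\quad d\equiv n\pmod m.
\]
Let $h=\F^{-1}H$ and $\w x_d=x_d-h$ for all $d$.

The same function is subtracted from every branch, so $\{\w x_d\}_{d=1}^m\in\LT$. The transform $X_d-H$ of $\w x_d$ vanishes on every $m$th band, hence on arbitrarily long intervals. Finally, $|H|\le M\Ind_{\{|\omega|>N\}}$, so \eqref{basic} gives $\|h\|_{L_2(\R)}\le\e/2$. In case (ii), the same bound gives $H\in L_1(\R)$ and $\|h\|_{C(\R)}\le\e/2$, so the new process lies in $\CT$ and satisfies \eqref{est2}. $\Box$

\medskip
The rest of this section concerns the applications. They rest on the following classical fact, which we prove directly.

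\begin{lemma}\label{lemmaU}
If $x\in L_2(\R)$ vanishes on a half-line and $X$ vanishes on a nonempty open interval, then $x=0$.
\end{lemma}

\emph{Proof of Lemma~\ref{lemmaU}.}
After a shift, a modulation and possibly a reflection, $x=0$ on $(-\infty,0)$ and $X=0$ on $(-\delta,\delta)$ for some $\delta>0$. For $n\ge0$, put $y_n=\F^{-1}[(i\omega)^{-n}X]\in L_2(\R)$. If $n\ge1$, then $\omega^{-n}X\in L_1(\R)$ by the Cauchy--Schwarz inequality, so $y_n$ is continuous. Parseval's identity for $y_{n-1}$ and $\Ind_{(a,b)}$ gives
\[
\int_a^b y_{n-1}(t)\,dt=\frac1{2\pi}\int_{\R}\frac{e^{i\omega b}-e^{i\omega a}}{(i\omega)^n}X(\omega)\,d\omega=y_n(b)-y_n(a).
\]
Thus, if $y_{n-1}$ vanishes on $(-\infty,0)$, then $y_n$ is constant on $(-\infty,0]$, and the constant is zero because $y_n\in L_2(\R)$. Starting from $y_0=x$, we obtain $y_n(0)=0$ for all $n\ge1$.

Let $g(u)=X(1/u)/u$. The substitution $\omega=1/u$ shows that $\|g\|_{L_2(-1/\delta,1/\delta)}=\|X\|_{L_2(\R)}$ and that
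\[
\int_{-1/\delta}^{1/\delta}u^{n-1}g(u)\,du=\int_{\R}\omega^{-n}X(\omega)\,d\omega=2\pi i^ny_n(0)=0,\qquad n\ge1.
\]
By the Weierstrass theorem, polynomials are dense in $L_2(-1/\delta,1/\delta)$. Hence $g=0$ and $x=0$. $\Box$

\medskip
\emph{Proof of Theorem~\ref{ThU}.}
Let $\{z_d\}_{d=1}^m$ be the difference of two such processes whose $k$th branches agree on $I$. Then $Z_d=0$ on $J_d$ for every $d$, and $z_k=0$ by Lemma~\ref{lemmaU}. If $z_q=0$ and $d$ is adjacent to $q$, then $z_d=z_q=0$ on a half-line, so $z_d=0$ by the same lemma. By connectedness, all $z_d$ vanish. $\Box$

\medskip
\emph{Proof of Corollary~\ref{corrS}.}
(i) Let $z$ be the difference of the first branches of two processes in $\mathcal B$ with the same samples. Let $P$ be the $2\pi/\tau$-periodic function equal to $Z$ on $(-\pi/\tau,\pi/\tau)$. By the inversion formula, its Fourier series is $\tau\sum_jz(\tau j)e^{-i\omega\tau j}$. In particular, the samples of $z$ are square summable, and the step function $y=\sum_jz(\tau j)\Ind_{[\tau j,\tau j+\tau)}\in L_2(\R)$ has the transform
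\[
Y(\omega)=\frac{1-e^{-i\omega\tau}}{i\omega\tau}P(\omega).
\]
Now $y=0$ on $(-\infty,\tau s)$ and $Y=0$ on $(\Omega,\pi/\tau)$. Lemma~\ref{lemmaU} gives $y=0$, whence $P=0$ and $z=0$. Apply Theorem~\ref{ThU} with $k=1$, $I=\R$, and $J_1=(\Omega,\Omega+1)$.

(ii) Take $M$ and $N$ as in the proof of Theorem~\ref{ThDense}. Put $\Omega=N+m$ and $J_d=(N+d-1,N+d)$ for $d=2,\dots,m$. Let $H=X_1$ outside $[-\Omega,\Omega]$, $H=X_d$ on $J_d$ for $d\ge2$, and $H=0$ elsewhere. Then $\{x_d-\F^{-1}H\}_{d=1}^m\in\mathcal B$. The remaining claims follow as before from $|H|\le M\Ind_{\{|\omega|>N\}}$. $\Box$

\section{Conclusions and future research}

Density of branching processes with spectrum degeneracy follows from one observation: finitely many spectra have a common small tail, and this tail has room for gaps of every branch. The way the tail is divided does not affect the error bound. One division gives arbitrarily long gaps, and another makes a chosen branch band-limited.

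Two extensions considered in \cite{D19} are not treated here. One is the gluing of branches through operators other than the identity, where subtracting a common function need not preserve the structure. The other is uniqueness when the gaps are only sets of positive measure; the Hardy space argument covers this case, whereas our proof of Lemma~\ref{lemmaU} needs an interval, as in \cite{D17}. It would be of interest to find equally direct proofs in these settings.

\end{document}
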